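\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\E}{\mathbb{E}}

\title{Quantum Distribution Closeness Testing from a Three-Term Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Luo showed that $O(1/(\nu\epsilon))$ quantum queries suffice to decide whether two distributions are at $l^2$-distance at most $(1-\nu)\epsilon$ or at least $\epsilon$. Their proof writes the distance into an amplitude and invokes the amplitude estimation theorem. We give a short proof from first principles. Attaching anticommuting signs to the samples makes the distance, up to sign, the coefficient of a three-term recurrence. One measurement reads off this coefficient, and its error is bounded by the triangle inequality and Markov's inequality.
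\end{abstract}

\section{Introduction}

A property tester must tell objects that have a given property from objects that are far from having it, while looking at the object as little as possible. Quantum algorithms often do this with fewer queries than classical ones; see the survey \cite{MdW}.

A basic example is to test whether two unknown distributions are close. For the $l^2$-distance, Li and Luo \cite{LL} gave a quantum tester with optimal dependence on the distance parameter. Their reduction is concise, but the quadratic speedup comes from amplitude estimation \cite{BHMT}, which is used as a black box. This article proves their bound without relying on any earlier quantum algorithm.

\subsection{Query-access models and problem statements}

Throughout, $p$ and $q$ are distributions on $[n]=\{1,\dots,n\}$, and $\|p-q\|_\alpha=(\sum_i|p_i-q_i|^\alpha)^{1/\alpha}$. The model and the problem are those of \cite{GL,LL}.

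\begin{definition}[Purified quantum query-access]\label{def:access}
Let $B$ be a register with basis $\ket1,\dots,\ket n$, let $A$ be a work register, and let $\ket0_{AB}$ be a fixed initial state. An oracle for $p$ is a unitary $U_p$ with
\[
U_p\ket0_{AB}=\sum_{i=1}^n\sqrt{p_i}\,\ket{\phi_i}_A\ket i_B,
\]
where the $\ket{\phi_i}$ are unknown orthonormal vectors, which may differ from one oracle to another. A query is one use of an oracle or its inverse, possibly controlled.
\end{definition}

\begin{definition}[$l^\alpha$-closeness testing]
The task is to distinguish $p=q$ from $\|p-q\|_\alpha\ge\epsilon$ by querying $U_p$ and $U_q$. In the robust version, with parameter $\nu\in(0,1]$, the first alternative is relaxed to $\|p-q\|_\alpha\le(1-\nu)\epsilon$.
\end{definition}

\subsection{Contributions}

Our contribution is a new proof of the main theorem of \cite{LL}. The hypotheses and the guarantee are the same as there, and the tester is different.

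\begin{theorem}\label{thm:main}
Let $\nu\in(0,1]$ and $\epsilon\in(0,1)$, and let $U_p,U_q$ be oracles as in Definition~\ref{def:access}. Algorithm~\ref{alg} makes $O(\frac1{\nu\epsilon})$ queries and distinguishes $\|p-q\|_2\le(1-\nu)\epsilon$ from $\|p-q\|_2\ge\epsilon$ with probability at least $\frac23$.
\end{theorem}

The two corollaries in \cite{LL} follow as they do there.

\begin{corollary}
For $\epsilon\in(0,1)$, $l^2$-closeness can be tested with success probability at least $\frac23$ using $O(1/\epsilon)$ queries.
\end{corollary}

\begin{proof}
Take $\nu=1$.
\end{proof}

\begin{corollary}
For $\epsilon\in(0,1)$, $l^1$-closeness can be tested with success probability at least $\frac23$ using $O(\sqrt n/\epsilon)$ queries.
\end{corollary}

\begin{proof}
Since $\|p-q\|_1\le\sqrt n\,\|p-q\|_2$, it suffices to run the $l^2$ tester with parameter $\epsilon/\sqrt n$.
\end{proof}

Table~\ref{tab} compares the proofs. The proof in \cite{LL}, which is retained in the journal version \cite{LWL}, first turns probabilities into amplitudes by a copy-and-uncompute lemma. It then subtracts two such encodings, applies amplitude estimation, and checks the error in three cases. The shortest earlier route we know substitutes Wang's square root amplitude estimation \cite{Wang}, which removes the cases. Both routes rest on the diagonalisation of the Grover operator, the tail bound for phase estimation, and a conversion from angles back to amplitudes.

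The proof below needs none of these three ingredients, nor the copying lemma. It consists of two algebraic identities, \eqref{eq:square} and \eqref{eq:walk}, and one estimate, Lemma~\ref{lem:clock}. Each is proved in a few lines.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Proofs of the $O(1/(\nu\epsilon))$ bound, with $d=\|p-q\|_2$.}\label{tab}
\medskip
\begin{tabular}{|l|l|l|}
\hline
Proof & The distance appears as & Imported theorem\\
\hline
\cite{LL,LWL} & a probability, $d^2/4$ & amplitude estimation\\
\hline
\cite{LL} combined with \cite{Wang} & an amplitude, $d/2$ & square root amplitude estimation\\
\hline
this article & a recurrence coefficient, $\pm d$ & none\\
\hline
\end{tabular}
\end{table}

\subsection{Techniques}

For independent random signs $s_i$, the square of $\sum_i(p_i-q_i)s_i$ equals $\|p-q\|_2^2$ on average. This is the sketch of Alon, Matias and Szegedy \cite{AMS}. If the signs are replaced by anticommuting matrices, the cross terms cancel exactly, so every eigenvalue $\mu$ of the sum is $\pm\|p-q\|_2$.

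We alternate two reflections. One applies the matrix attached to the current sample, and the other reflects about the state that the oracles prepare. The successive states satisfy
\[
\ket{\psi_{t-1}}+\ket{\psi_{t+1}}=\mu\ket{\psi_t}.
\]
This is the eigenvalue equation for the adjacency matrix of a path whose vertices are the times $t$. We therefore hold $t$ in superposition in a clock register and measure that adjacency matrix.

The individual devices are known. The matrices are those of Jordan and Wigner \cite{JW}. Tsirelson \cite{Tsi} used anticommuting matrices to represent Euclidean vectors as observables, and they also underlie the Clifford loaders of \cite{KP}. The product of the two reflections is a Szegedy or qubitization walk \cite{Sze,LC}, and reading eigenvalues from such a walk was proposed in \cite{Poulin,Berry}. The qubit that selects between $p$ and $q$ is used as in \cite{LL}. Our measurement is a variant of phase estimation with a tapered clock \cite{LP,vD}, which was applied to such walks in \cite{Babbush}. What we add is the anticommuting encoding of the testing problem, and an analysis that works directly from the recurrence, without computing a phase or an outcome distribution.

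\subsection{Related works on distribution testing}

Classically, $l^2$-closeness testing takes $\Theta(1/\epsilon^2)$ samples \cite{CDVV}. Quantum $l^1$-closeness testing began with the $O(\sqrt n/\epsilon^8)$ bound of Bravyi, Harrow and Hassidim \cite{BHH}, which Montanaro \cite{Mon} lowered to $\tilde O(\sqrt n/\epsilon^{2.5})$. Using singular value transformation, Gily\'en and Li \cite{GL} obtained $\tilde O(\sqrt n/\epsilon)$ for $l^1$ and $\tilde O(1/\epsilon)$ for $l^2$. Li and Luo \cite{LL} removed the logarithmic factors, and Luo, Wang and Li \cite{LWL} showed that the dependence on $\epsilon$ is optimal. Liu and Wang \cite{LW} recently proved that $l^2$-closeness testing with error probability $\delta$ takes $\Theta(\log(1/\delta)/\epsilon)$ queries.

\section{Preliminaries}

A subscript names the register on which an operator acts, and identities on other registers are omitted. We write $X,Z$ for the Pauli matrices and $H$ for the Hadamard gate. On $n$ qubits, define the Hermitian matrices
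\[
\Gamma_i=Z^{\otimes(i-1)}\otimes X\otimes I^{\otimes(n-i)},\qquad i\in[n].
\]
Then $\Gamma_i^2=I$. For $i<j$ we have $\Gamma_i\Gamma_j=-\Gamma_j\Gamma_i$, because the factors in position $i$ are $X$ and $Z$ and the factors in every other position commute. Hence
\begin{equation}\label{eq:square}
\Big(\sum_{i}x_i\Gamma_i\Big)^2=\|x\|_2^2\,I\qquad\text{for all }x\in\mathbb R^n.
\end{equation}

Suppose a Hermitian matrix $J$ is measured in the state proportional to a nonzero vector $\ket\Psi$. Expanding $\ket\Psi$ in an eigenbasis of $J$ shows that the outcome $y$ satisfies
\begin{equation}\label{eq:born}
\E\,(y-\mu)^2=\frac{\|(J-\mu I)\ket\Psi\|^2}{\|\ket\Psi\|^2}\qquad\text{for all }\mu\in\mathbb R.
\end{equation}

\section{Quantum Algorithm}

Besides $A$ and $B$, the tester uses an $n$-qubit register $C$, a qubit $D$ and a clock. Put
\[
\ket u_{DAB}=\tfrac1{\sqrt2}\big(\ket0_D\,U_p\ket0_{AB}+\ket1_D\,U_q\ket0_{AB}\big),
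\]
and define
\[
R=2\proj u_{DAB}-I,\qquad
V=\sum_{i=1}^n Z_D\otimes\proj i_B\otimes(\Gamma_i)_C,\qquad
W=RV.
\]
Both $R$ and $V$ are Hermitian and square to $I$, so $W$ is unitary and $W^{-1}=VR$.

For a positive integer $T$, the clock has basis $\ket1,\dots,\ket{2T-1}$. The adjacency matrix of the path on these states and the tent weights are
\[
J=\sum_{t=1}^{2T-2}\big(\ket t\bra{t+1}+\ket{t+1}\bra t\big),\qquad
w_t=\min(t,\,2T-t)\quad(0\le t\le 2T).
\]

\begin{algorithm}[htb]
\caption{Robust $l^2$-closeness tester.}\label{alg}
\KwIn{Oracles $U_p,U_q$; parameters $\nu\in(0,1]$ and $\epsilon\in(0,1)$.}
\KwOut{\textbf{CLOSE} or \textbf{FAR}.}
Set $T=\lceil 12/(\nu\epsilon)\rceil$. Prepare the clock in the state proportional to $\sum_t w_t\ket t$, the registers $DAB$ in $\ket u$, and $C$ in a uniformly random basis state.

Apply $\sum_t\proj t\otimes W^t$.

Measure $J$ on the clock, and call the outcome $y$.

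Output \textbf{CLOSE} if $|y|<(1-\nu/2)\epsilon$, and \textbf{FAR} otherwise.
\end{algorithm}

The following lemma shows that the measurement recovers the coefficient of a recurrence.

\begin{lemma}\label{lem:clock}
Let $\mu\in\mathbb R$, and let $\ket{\psi_0},\dots,\ket{\psi_{2T}}$ be unit vectors with $\ket{\psi_{t-1}}+\ket{\psi_{t+1}}=\mu\ket{\psi_t}$ for $0<t<2T$. If $J$ is measured in the state proportional to $\ket\Psi=\sum_{t=1}^{2T-1}w_t\ket t\ket{\psi_t}$, then the outcome $y$ satisfies $\E\,(y-\mu)^2\le12/T^2$.
\end{lemma}

\begin{proof}
Since $w_0=w_{2T}=0$, the component of $(J-\mu I)\ket\Psi$ at each clock value $t$, including the two end values, is
\[
w_{t-1}\ket{\psi_{t-1}}+w_{t+1}\ket{\psi_{t+1}}-\mu w_t\ket{\psi_t}
=(w_{t-1}-w_t)\ket{\psi_{t-1}}+(w_{t+1}-w_t)\ket{\psi_{t+1}}.
\]
Consecutive weights differ by $1$, so this vector has norm at most $2$. Thus $\|(J-\mu I)\ket\Psi\|^2\le8T$, while $\|\ket\Psi\|^2=\sum_tw_t^2=(2T^3+T)/3$. Now apply \eqref{eq:born}.
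\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d=\|p-q\|_2$ and $M=\sum_i(p_i-q_i)\Gamma_i$. The definition of $\ket u$ gives $\bra u(Z_D\otimes\proj i_B)\ket u=(p_i-q_i)/2$. For every vector $\ket c$ of $C$, the reflection $R$ fixes $\ket u\ket c$, so
\begin{equation}\label{eq:walk}
(W+W^{-1})\ket u\ket c=(R+I)V\ket u\ket c=2\proj u\,V\ket u\ket c=\ket u\otimes M\ket c.
\end{equation}

The register $C$ starts in the maximally mixed state, which is also the uniform mixture over an orthonormal eigenbasis of the Hermitian matrix $M$. It therefore suffices to bound the error probability when $C$ starts in a unit vector $\ket c$ with $M\ket c=\mu\ket c$. By \eqref{eq:square}, $|\mu|=d$.

Put $\ket{\psi_t}=W^t\ket u\ket c$. Applying $W^t$ to \eqref{eq:walk} gives $\ket{\psi_{t+1}}+\ket{\psi_{t-1}}=\mu\ket{\psi_t}$, so the state after Step~2 is the one in Lemma~\ref{lem:clock}. By Markov's inequality,
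\[
\Pr\Big[\,|y-\mu|\ge\frac{\nu\epsilon}2\,\Big]\le\frac{48}{(T\nu\epsilon)^2}\le\frac13.
\]
So with probability at least $\frac23$ we have $\big||y|-d\big|\le|y-\mu|<\nu\epsilon/2$. Under the promise, $d$ is at distance at least $\nu\epsilon/2$ from the threshold $(1-\nu/2)\epsilon$. Hence $|y|$ and $d$ lie on the same side of the threshold, and the output is correct.

\medskip\noindent\textbf{Complexity.} The unitary $Q=(\proj0_D\otimes U_p+\proj1_D\otimes U_q)H_D$ prepares $\ket u$ with two queries. The reflection $R=Q(2\proj0_{DAB}-I)Q^\dagger$ takes four. So does a controlled $R$, since only the middle factor needs the control. Step~2 is carried out by applying $W$ conditioned on $t\ge k$, for $k=1,\dots,2T-1$. No other operation depends on the oracles, so the total is $2+4(2T-1)<8T=O(\frac1{\nu\epsilon})$ queries.
\end{proof}

\begin{remark}[Space]
The theorem counts only queries, but $C$ can also be reduced to $O(\log n)$ qubits. First, $C$ may start in any fixed state $\ket c$. By \eqref{eq:walk}, its components in distinct eigenspaces of $M$ evolve inside orthogonal eigenspaces of $W+W^{-1}$, so the state of the clock is again a mixture of those analysed above.

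Now take $\ket c=\ket{0^n}$ and let $L$ be the span of $\ket u\ket c$ and $\ket u\otimes M\ket c$. By \eqref{eq:square} and \eqref{eq:walk}, the space $L+VL$ is invariant under $V$ and $R$. Each $\Gamma_i$ flips one bit, so only strings of Hamming weight at most two ever occur in $C$. These can be stored as lists of at most two indices. Where $\Gamma_i$ would create weight three, a case that never arises, let it act as the identity.
\end{remark}

\section{Conclusion and open problems}

We have derived the $O(1/(\nu\epsilon))$ bound for robust $l^2$-closeness testing, and with it the $O(\sqrt n/\epsilon)$ bound for $l^1$-closeness testing, from a three-term recurrence and a second-moment estimate. The promise is used only in the final comparison. For all $p$, $q$ and $T$, the same argument shows that $|y|$ estimates $\|p-q\|_2$ with mean squared error at most $12/T^2$, using fewer than $8T$ queries.

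We leave two questions about the method.
\begin{itemize}
\item Luo, Wang and Li \cite{LWL} raise the possibility of a bound that improves when $\|p\|_2$ and $\|q\|_2$ are small, as the classical bound does. Can a variant of the recurrence give one?
\item Identity \eqref{eq:walk} holds for any Hermitian unitaries in place of the $\Gamma_i$. Do other choices lead to equally short testers for other distances?
\end{itemize}

\end{document}
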